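\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Convex Relaxation by Volume Maximization: Exact Black-Box Optimization from Finitely Many Function Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-convex function can be minimized by learning its convex envelope from function evaluations. Suppose that the domain lies in $\R^n$ and that the envelope is a linear combination of $p$ known basis functions. Azar, Dyer and K\"ording showed that $T$ evaluations then give error $O(T^{-\alpha})$, where $\alpha\le 1/2$ depends on two assumed error bounds. We show that the error can be made zero and that neither error bound is needed. There is a set of at most $p\binom{n+p}{n}+n+1$ points, independent of the objective, from which one convex program recovers the envelope, and hence a global minimizer, exactly. The objective need only be lower semicontinuous. For fixed $n$, the exponent of $p$ is optimal for non-adaptive methods up to a factor of about two, and even adaptive methods need an exponent that grows with $n$. For analytic bases, $p$ adaptive evaluations suffice. When the sampling distribution is imposed and the error bounds hold, we more than double $\alpha$.
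\end{abstract}

\section{Introduction}

Many non-convex problems in machine learning are solved through a convex surrogate. The tightest surrogate for a function $f$ is its convex envelope $f_c$, which has the same minimum value $f^*$. When $f$ is a black box, the envelope has to be learned from evaluations of $f$.

\citet{azar} introduced \emph{Convex Relaxation Regression} (CoRR) for this task. Their main theorem assumes that $f_c$ lies in a known class $\Hyp$ spanned by $p$ basis functions. It also assumes that $f$ is Lipschitz, that its minimizers form a convex set, and that both $f$ and the regression loss satisfy error bounds, with exponents $\beta_1$ and $\beta_2$. The conclusion is that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
f(\wh x)-f^*=O\Big[\big(\log(1/\delta)/T\big)^{\beta_1\beta_2/2}\Big].
\end{equation}
The budget for accuracy $\eps$ thus grows like $\eps^{-2/(\beta_1\beta_2)}$, with constants that depend on the unknown function.

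Since $f_c$ has only $p$ parameters, one might hope to remove the dependence on $\eps$ by interpolation. The obstacle is that an evaluation gives only an upper bound on $f_c$. The points where this bound is tight are unknown, change with $f$, and may form a finite set. Elsewhere $f$ can lie arbitrarily far above its envelope, so a near miss can be useless.

Here we show that one finite set of points nevertheless works for every $f$ with $f_c\in\Hyp$. We score a candidate by the volume of the set of affine functions below it (Sec.~\ref{sec:alg}). At the true envelope, the derivative of this score is a measure supported where $f=f_c$. This measure depends polynomially on the parameters, so a single cubature rule discretizes it for all parameters at once.

Our contributions are as follows. Thm.~\ref{thm:main}, the main result, replaces the right side of Eqn.~\ref{eq:old} by zero after $p\binom{n+p}{n}+n+1$ evaluations. It also drops both error bounds, the Lipschitz condition on $f$, and the convexity of the set of minimizers. Thm.~\ref{thm:analytic} reduces the budget to $p$ for analytic bases, in any dimension. Thm.~\ref{thm:iid} improves the exponent in Eqn.~\ref{eq:old} to $\beta_1\beta_2/((1-\beta_1)(1-\beta_2))$ when the samples must come from a given distribution. Finally, Thm.~\ref{thm:lower} shows that for fixed $n$ the non-adaptive complexity of exact minimization is $p^{\Theta(n)}$, and that no method has a budget polynomial in both $n$ and $p$ for all bases.

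\section{Problem Setup}

\subsection{Preliminaries}

Let $\X\subset\R^n$ be compact and convex with nonempty interior, and let $\|\cdot\|$ be the Euclidean norm. The \emph{convex envelope} $f_c$ of $f:\X\to\R$ is its largest convex minorant. The \emph{contact set} is $\C_f=\{x:f(x)=f_c(x)\}$. We call $x$ a \emph{vertex} of a convex function $h$ if $h$ is not affine on any nondegenerate segment of $\X$ centered at $x$. A piecewise linear function on a polytope has finitely many vertices, whereas every point is a vertex of a strictly convex function.

Given a basis $\phi:\X\to\R^p$ and a set $\Theta\subset\R^p$, we write $h_\theta=\langle\theta,\phi\rangle$ and $\Hyp=\{h_\theta:\theta\in\Theta\}$.

\subsection{Black-box Global Optimization Setting}

The optimizer knows $\X$ and $\Hyp$ and receives the exact value $f(x)$ at each point it evaluates. It seeks a point of $\X_f^*=\arg\min_\X f$. A method is \emph{non-adaptive} if it selects all evaluation points before seeing any value. We count evaluations and do not restrict other computation.

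\subsection{Methods for Black-box Optimization}

{\bf Smoothness-based search.}~~Hierarchical search \citep{munos} and kernel sums of squares \citep{rudi} use the regularity of $f$ to control it between samples. They give errors that decay with the budget. Our main result assumes no modulus of continuity for $f$.

{\bf Sampled underestimators.}~~Fitting a convex function below sampled values is an established technique \citep{mangasarian}. It is also used in data-driven branch-and-bound \citep{zhai,fasiku}, where validity between samples rests on regularity and sampling density. The closest work to ours is \citet{azar}, whose model we adopt. We know of no later improvement of Eqn.~\ref{eq:old} in this model.

{\bf Tools from convex geometry.}~~The fact that the area measure of an intersection of half-spaces is carried by the active constraints goes back to Aleksandrov \citep[see][Sec.~7.5]{schneider}. It has a well-known counterpart for envelopes and the Monge--Amp\`ere energy \citep{berman}. We combine it with Minkowski's inequality and the cubature theorem of \citet{richter}. The new step is to obtain from these one finite set of constraints that is exact for a whole class of unknown objectives.

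\section{Algorithm}\label{sec:alg}

\subsection{Overview}

Throughout this section, Assumptions~\ref{asm:class} and~\ref{asm:cap} of Sec.~\ref{sec:asm} are in force. The following standard fact reduces minimization to recovery of the envelope.

\begin{prop}\label{prop:contact}
The set $\C_f$ is closed and contains every vertex of $f_c$. In particular, it contains the extreme points of $\X$, and every extreme point of $\arg\min f_c$ minimizes $f$.
\end{prop}

Choose affinely independent extreme points $z_0,\dots,z_n$ of $\X$, and place the origin at their centroid, which is interior to $\X$. Let $\Lambda$ be the Lipschitz constant of $\phi$, and fix $M>\max_{\theta,x}(|h_\theta(x)|+\Lambda\|\theta\|\|x\|)$. The affine minorants of $h_\theta$ with value at least $-M$ at the origin form the set
\begin{equation}\label{eq:body}
B_\theta=\big\{(y,s)\in\R^n\times\R:\ s\ge -M,\ \ \langle y,x\rangle+s\le h_\theta(x)\text{ for all }x\in\X\big\}.
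\end{equation}
This is a convex body, that is, a compact convex set with nonempty interior.

Write $V_1(B,B')$ for the mixed volume of $n$ copies of $B$ and one copy of $B'$. The difference $V_1(B,B')-\vol(B)$ is proportional to the derivative of the volume as $B$ moves toward $B'$. Our key lemma expresses this derivative through finitely many points.

\begin{lemma}\label{lem:key}
There are a set $S_0\subset\X$ with $|S_0|\le p\binom{n+p}{n}$ and functions $w_x:\Theta\to[0,\infty)$, $x\in S_0$, all independent of $f$, with the following properties.

(a) For all $\theta,\theta'\in\Theta$,
\[
V_1(B_\theta,B_{\theta'})-\vol(B_\theta)=\sum_{x\in S_0}w_x(\theta)\big(h_{\theta'}(x)-h_\theta(x)\big).
\]

(b) If $w_x(\theta)>0$, then $f(x)=h_\theta(x)$ for every lower semicontinuous $f$ with $f_c=h_\theta$.
\end{lemma}

The optimizer never needs to know which points of $S_0$ are contact points. It imposes an inequality at each of them, and the lemma supplies the multipliers that certify the true envelope.

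\subsection{Optimization Protocol}

Alg.~\ref{alg:main} gives the method. The map $\theta\mapsto B_\theta$ preserves convex combinations (Lem.~\ref{lem:support}). By the Brunn--Minkowski inequality, Step~2 is therefore a convex program.

\begin{algorithm}[h]
\caption{Convex relaxation by volume maximization}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Function evaluations.} Evaluate $f$ on $S=S_0\cup\{z_0,\dots,z_n\}$.
\State {\bf Recover the envelope.} Find a solution $\wh\theta$ of
\[
\max_{\theta\in\Theta}\ \vol(B_\theta)^{1/(n+1)}\quad\text{s.t.}\quad h_\theta(x)\le f(x)\ \text{ for all }x\in S.
\]
\State {\bf Optimize the envelope.} Return an extreme point $\wh x$ of $\arg\min_\X h_{\wh\theta}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\subsection{Assumptions}\label{sec:asm}

\begin{asm}[Function class]\label{asm:class}
The basis $\phi$ is $\Lambda$-Lipschitz, $\Theta$ is compact and convex, and every $h\in\Hyp$ is convex.
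\end{asm}

{\bf Remark.}~This covers the bounded classes of Lipschitz convex functions used by \citet{azar}. One replaces $\Theta$ by its closed convex hull and projects $\phi$ onto the span of $\Theta$.

\begin{asm}[Capacity]\label{asm:cap}
The function $f$ is lower semicontinuous and $f_c\in\Hyp$.
\end{asm}

The remaining hypotheses behind Eqn.~\ref{eq:old} are needed only in Thm.~\ref{thm:iid}. We state them for the Euclidean metric. For a distribution $\rho$ on $\X$, put $L(\theta)=\E_\rho|h_\theta-f|$ and
\[
\Theta_c=\{\theta\in\Theta:h_\theta=f_c\},\qquad \Theta^e=\{\theta\in\Theta:\E_\rho h_\theta=\E_\rho f_c\},\qquad L^*=\min_{\Theta^e}L.
\]

\begin{asm}[Error bounds]\label{asm:error}
The function $f$ is $1$-Lipschitz, $\X_f^*$ is convex, and $|h_\theta-h_{\theta'}|\le U\|\theta-\theta'\|$ on $\X$ for all $\theta,\theta'\in\Theta$. There are $\gamma_1,\gamma_2>0$ and $\beta_1,\beta_2\in(0,1]$ such that, for $x\in\X$ and $\theta\in\Theta^e$,
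\[
f(x)-f^*\ge\gamma_1\dist(x,\X_f^*)^{1/\beta_1},\qquad L(\theta)-L^*\ge\gamma_2\dist(\theta,\Theta_c)^{1/\beta_2}.
\]
\end{asm}

\subsection{Performance Guarantees}

We outline the arguments here. Complete proofs of all statements are in Appendix~\ref{app}.

\subsubsection{Exact Recovery}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:class} and~\ref{asm:cap}, Alg.~\ref{alg:main} makes at most
\[
N=p\binom{n+p}{n}+n+1
\]
evaluations, at points that do not depend on $f$. Its output satisfies $h_{\wh\theta}=f_c$ and $f(\wh x)=f^*$.
\end{theorem}

{\em Sketch of proof.} By Lem.~\ref{lem:key}, no feasible direction at the true parameter increases the volume to first order. Minkowski's inequality makes this optimality global, and its equality case gives uniqueness. \hfill$\square$

\medskip
In CoRR the sampling distribution is an input to the algorithm. A suitable choice of it gives exact recovery from random samples as well.

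\begin{corollary}
Let Assumptions~\ref{asm:class} and~\ref{asm:cap} hold, and let $\rho$ give mass at least $1/(2N)$ to each point of $S$. Then $T\ge2N\log(N/\delta)$ independent samples from $\rho$ yield an exact minimizer with probability at least $1-\delta$.
\end{corollary}

Indeed, the sample omits some point of $S$ with probability at most $Ne^{-T/(2N)}$.

\subsubsection{Analytic Bases}

The experiments of \citet{azar} use a quadratic basis, and their discussion proposes polynomial and exponential ones. For all such bases the dimension can be removed from the budget.

\begin{theorem}\label{thm:analytic}
Let Assumptions~\ref{asm:class} and~\ref{asm:cap} hold, and let $\phi$ be real-analytic on a neighborhood of $\X$. Then a deterministic adaptive method finds $f_c$ and a global minimizer of $f$ with at most $p$ evaluations.
\end{theorem}

{\em Sketch of proof.} On each face of $\X$, either $f=f_c$ or $f_c$ is determined by its values on the boundary of the face. On a lowest-dimensional face where $f_c$ is still unknown, one evaluation therefore gives a new linear equation for $f_c$. \hfill$\square$

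\medskip
This dichotomy also shows that Assumption~\ref{asm:cap} is restrictive for analytic bases. Thm.~\ref{thm:main} covers richer classes, such as splines and piecewise linear functions.

\subsubsection{Prescribed Sampling Distribution}

Suppose now that $\rho$ cannot be chosen. For each scalar $\mu$, CoRR fits a function with mean $\mu$ by $\ell_1$ regression and minimizes the fit. An outer search over $\mu$ keeps the best resulting point. We retain this search which, as in Eqn.~\ref{eq:old}, is treated as exact and is not counted in $T$. We replace the regression by a feasibility problem on the sample $x_1,\dots,x_T$:
\begin{equation}\label{eq:feas}
\text{find }\theta\in\Theta\text{ with }\E_\rho h_\theta=\mu\text{ and }h_\theta(x_i)\le f(x_i)\text{ for all }i.
\end{equation}

\begin{theorem}\label{thm:iid}
Let Assumptions~\ref{asm:class}--\ref{asm:error} hold and draw $T\ge2$ independent samples from $\rho$. Put $\eta=C(p\log T+\log(1/\delta))/T$, where $C$ is a suitable absolute constant. For $\mu=\E_\rho f_c$, Eqn.~\ref{eq:feas} is feasible. If $\beta_1,\beta_2<1$, then with probability at least $1-\delta$ every solution $\theta$ and every minimizer $x$ of $h_\theta$ satisfy
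\[
f(x)-f^*\le\Big(\frac{\Lambda}{\gamma_1}\Big)^{\frac{\beta_1}{1-\beta_1}}\Big(\frac{2U\eta}{\gamma_2}\Big)^{\frac{\beta_1\beta_2}{(1-\beta_1)(1-\beta_2)}}.
\]
If $\beta_1=1$ or $\beta_2=1$, the same holds with right side zero once $\eta$ is small enough.
\end{theorem}

The output of the outer search is at least as good as $x$. For example, when $\beta_1=\beta_2=1/2$, the rate $T^{-1/8}$ of Eqn.~\ref{eq:old} becomes $p\log T/T$.

\subsubsection{Dependence on Dimension}

For fixed $n$, Thm.~\ref{thm:main} uses $O(p^{n+1})$ evaluations. The dimension must appear in the exponent. Say that a possibly randomized method \emph{solves} $\Hyp$ if it returns an exact minimizer with probability at least $2/3$ for every Lipschitz $f$ with $f_c\in\Hyp$.

\begin{theorem}\label{thm:lower}
Let $\X$ be the $n$-dimensional simplex, and let $p$ be sufficiently large in terms of $n$.

(a) For every $n\ge1$, there is a class with $p$ basis functions, satisfying Assumption~\ref{asm:class}, that no non-adaptive method solves with fewer than $c_np^{\lceil n/2\rceil}$ evaluations. Here $c_n>0$ depends only on $n$.

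(b) For every $n\ge n_0$, there is such a class that no adaptive method solves with fewer than $p^{c\sqrt{n/\log n}}$ evaluations. Here $n_0$ and $c>0$ are absolute constants.
\end{theorem}

{\em Sketch of proof.} We build random piecewise linear envelopes that agree on the boundary of $\X$. A vertex that would reveal the envelope appears only where many random creases meet. The objective hides these vertices in narrow wells. \hfill$\square$

\section{Discussion and Future Work}

The capacity assumption of CoRR is by itself enough for exact global optimization with a finite budget. For fixed $n$, the best exponent of $p$ for non-adaptive methods lies between $\lceil n/2\rceil$ and $n+1$. For adaptive methods we leave a wider gap, between order $\sqrt{n/\log n}$ and $n+1$.

Our results concern evaluations rather than running time. The set $S_0$ is chosen once for each class, but we give no efficient construction of it in general. We also rely on noiseless values and on exact membership $f_c\in\Hyp$. A quantitative stability bound for Alg.~\ref{alg:main} would be a natural step toward the approximate setting of \citet{azar}.

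\appendix
\section{Proofs}\label{app}

For a convex body $B\subset\R^{n+1}$, let $\sigma_B(e)=\max_{b\in B}\langle b,e\rangle$ be its support function, and let $\Sigma_B$ be its surface area measure on the unit sphere. We use four classical facts. For the first three, see \citet[Secs.~4.2, 5.1 and~7.2]{schneider}.

\begin{enumerate}
\item[(F1)] Almost every boundary point of $B$ has a unique outer unit normal, and $\Sigma_B$ is the image of surface measure under the map to this normal.
\item[(F2)] $\Sigma_B=\Sigma(B,\dots,B)$, where the mixed area measure $\Sigma(B_1,\dots,B_n)$ is finite and is linear in each argument under Minkowski combinations with nonnegative coefficients.
\item[(F3)] $V_1(B,B')=\frac1{n+1}\int\sigma_{B'}\,d\Sigma_B$ and $V_1(B,B)=\vol(B)$. Moreover $V_1(B,B')^{n+1}\ge\vol(B)^n\vol(B')$, with equality only if $B'$ is a translate of a positive multiple of $B$.
\item[(F4)] Let $\nu$ be a finite measure, let $A$ be a set of full measure, and let $g_1,\dots,g_K$ be integrable. There is a nonnegative measure on at most $K$ points of $A$ that gives each $g_j$ the same integral as $\nu$ does (\citealp{richter}; \citealp[Cor.~2]{bayer}).
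\end{enumerate}

\subsection{Proof of Prop.~\ref{prop:contact}}

The function $f-f_c$ is nonnegative and lower semicontinuous, so its zero set is closed. By Carath\'eodory's theorem \citep[Cor.~17.1.5]{rock}, $f_c(x)$ is the infimum of $\sum_{i=0}^nt_if(x_i)$ over convex combinations $x=\sum_it_ix_i$. The infimum is attained, by compactness and lower semicontinuity. For an optimal combination,
\[
f_c(x)\le\sum_it_if_c(x_i)\le\sum_it_if(x_i)=f_c(x).
\]
If $t_i>0$ and $x_i\ne x$ for some $i$, then $f_c$ is affine on the segment from $x_i$ to the weighted mean of the other points, and $x$ is not a vertex. At a vertex we thus have $f_c(x)=f(x)$.

Extreme points of $\X$ are vertices. So are extreme points of $\arg\min f_c$, because an affine function on a segment that is minimal at the center is constant. At such a point, $f=\min f_c\le f^*$. \qed

\subsection{Proof of Lem.~\ref{lem:key}}

Let $e_0=(0,-1)\in\R^n\times\R$, and let $\|v\|_\X=\inf\{t>0:v\in t\X\}$. For a unit vector $e=(v,r)\ne e_0$, define
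\[
t(e)=\max\{r,\|v\|_\X\}>0,\qquad x(e)=v/t(e)\in\X.
\]
Neither quantity depends on $\theta$.

\begin{lemma}\label{lem:support}
We have $\sigma_{B_\theta}(e_0)=M$, and for every other unit vector $e=(v,r)$,
\[
\sigma_{B_\theta}(e)=t(e)\,h_\theta(x(e))+(t(e)-r)M.
\]
Consequently $B_{a\theta+(1-a)\theta'}=aB_\theta+(1-a)B_{\theta'}$ for $a\in[0,1]$.
\end{lemma}

\begin{proof}
The first claim holds because $(0,-M)\in B_\theta$. For the second, write $t=t(e)$ and $x=x(e)$. Then $e=t(x,1)+(t-r)e_0$ with nonnegative coefficients, so Eqn.~\ref{eq:body} gives the inequality ``$\le$''.

The function $h_\theta$ has a subgradient $y$ at $x$ with $\|y\|\le\Lambda\|\theta\|$. At a boundary point, one is obtained as a limit from the interior. With $s=h_\theta(x)-\langle y,x\rangle>-M$, the point $(y,s)$ lies in $B_\theta$ and gives equality if $t=r$.

If $t>r$, then $x\in\partial\X$. Let $u$ be an outer normal to $\X$ at $x$, so that $\langle u,x\rangle>0$. Adding a positive multiple of $\langle u,\cdot-x\rangle$ to $\langle y,\cdot\rangle+s$ keeps it below $h_\theta$ and preserves its value at $x$. A suitable multiple lowers its value at the origin to $-M$, which gives equality.

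The last claim follows because the support function is affine in $\theta$.
\end{proof}

{\bf Step 1: a measure on the contact set.}~Let $\mu_\theta$ be the image, under $e\mapsto x(e)$, of the finite measure $\frac{t(e)}{n+1}\Sigma_{B_\theta}(de)$ on the sphere with $e_0$ removed. By (F3) and Lem.~\ref{lem:support},
\begin{equation}\label{eq:deriv}
V_1(B_\theta,B_{\theta'})-\vol(B_\theta)=\int_\X(h_{\theta'}-h_\theta)\,d\mu_\theta.
\end{equation}

Let $f$ be lower semicontinuous with $f_c=h_\theta$. We claim that
\begin{equation}\label{eq:supp}
\operatorname{supp}\mu_\theta\subseteq\C_f.
\end{equation}
The functions $f$ and $f_c$ have the same affine minorants, so we may replace $h_\theta$ by $f$ in Eqn.~\ref{eq:body}. Consider a boundary point $(y,s)$ of $B_\theta$ with a unique outer unit normal $e\ne e_0$. Then $s>-M$. The function $f-\langle y,\cdot\rangle-s$ attains its minimum at some $x\in\X$. This minimum is zero, as otherwise $(y,s)$ would be interior to $B_\theta$. Hence $f(x)=\langle y,x\rangle+s\le f_c(x)$, so $x\in\C_f$. Also $(x,1)$ is an outer normal at $(y,s)$. It is therefore a positive multiple of $e$, which gives $x(e)=x$. Since $\C_f$ is closed, (F1) proves Eqn.~\ref{eq:supp}.

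{\bf Step 2: polynomial dependence.}~By (F2) and Lem.~\ref{lem:support}, the measure $\Sigma(B_{\theta^1},\dots,B_{\theta^n})$ is affine in each $\theta^i\in\Theta$. Expand each argument in an affine basis chosen from $\Theta$, and then set all arguments equal. This gives finite signed measures $\nu_\alpha$ on $\X$ with
\[
\mu_\theta=\sum_{|\alpha|\le n}\theta^\alpha\nu_\alpha\qquad(\theta\in\Theta).
\]
The sum has $\binom{n+p}{n}$ terms. Put $\nu=\sum_\alpha|\nu_\alpha|$ and fix Borel densities $m_\alpha=d\nu_\alpha/d\nu$. Then $m(x,\theta)=\sum_\alpha\theta^\alpha m_\alpha(x)$ is a density of $\mu_\theta$ with respect to $\nu$.

{\bf Step 3: one null set for all parameters.}~We construct a set $A$ of full $\nu$-measure such that, for all $x\in A$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:good}
m(x,\theta)\ge0,\qquad\text{and}\qquad m(x,\theta)>0\ \Longrightarrow\ x\in\operatorname{supp}\mu_\theta.
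\end{equation}
For each $\theta$ in a countable dense subset of $\Theta$, remove the null set where $m(\cdot,\theta)<0$. Continuity in $\theta$ then gives the first property.

Next, for each $O$ in a countable base of open subsets of $\X$, let $\Theta_O=\{\theta:\mu_\theta(O)=0\}$. Choose finitely many members of $\Theta_O$ whose monomial vectors $(\theta^\alpha)_\alpha$ span the monomial vectors of all its members. For each chosen $\theta$, remove the null subset of $O$ where $m(\cdot,\theta)\ne0$. By linearity, $m(x,\theta)=0$ for every remaining $x\in O$ and every $\theta\in\Theta_O$. If $x\notin\operatorname{supp}\mu_\theta$, then $x\in O$ and $\theta\in\Theta_O$ for some $O$. This gives the second property. Only countably many null sets have been removed.

{\bf Step 4: cubature.}~Apply (F4) to the $p\binom{n+p}{n}$ functions $m_\alpha\phi_j$. We obtain a set $S_0\subset A$ of at most that size, with weights $\lambda_x\ge0$. Put $w_x(\theta)=\lambda_xm(x,\theta)$. By linearity,
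\[
\int\phi_j\,d\mu_\theta=\sum_{x\in S_0}w_x(\theta)\phi_j(x)\qquad\text{for all }j\text{ and }\theta.
\]
Eqn.~\ref{eq:deriv} now gives (a). Eqns.~\ref{eq:supp} and~\ref{eq:good} give nonnegativity and (b). \qed

\subsection{Proof of Thm.~\ref{thm:main}}

Let $h_{\theta_c}=f_c$. Then $\theta_c$ is feasible in Step~2 of Alg.~\ref{alg:main}. Let $\theta$ be any feasible parameter. Whenever $w_x(\theta_c)>0$, Lem.~\ref{lem:key}b gives $h_\theta(x)\le f(x)=h_{\theta_c}(x)$. By Lem.~\ref{lem:key}a and (F3),
\[
\vol(B_{\theta_c})^n\vol(B_\theta)\le V_1(B_{\theta_c},B_\theta)^{n+1}\le\vol(B_{\theta_c})^{n+1}.
\]
Thus $\theta_c$ is optimal.

For any optimal $\wh\theta$, both inequalities are equalities. The two bodies are then homothetic and have equal volume, so $B_{\wh\theta}=B_{\theta_c}+(b,b')$ for some $(b,b')\in\R^n\times\R$. We compare support functions using Lem.~\ref{lem:support}. The direction $e_0$ gives $b'=0$, and the direction of $(x,1)$ gives
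\[
h_{\wh\theta}(x)=f_c(x)+\langle b,x\rangle\qquad(x\in\X).
\]
Each $z_i$ is a contact point, so feasibility gives $\langle b,z_i\rangle\le0$. The $z_i$ sum to zero and span $\R^n$, hence $b=0$. Therefore $h_{\wh\theta}=f_c$, and Prop.~\ref{prop:contact} gives $f(\wh x)=f^*$. \qed

\subsection{Proof of Thm.~\ref{thm:analytic}}

Maintain the affine space $\mathcal A$ of functions in the span of $\phi_1,\dots,\phi_p$ that agree with all values of $f_c$ found so far. Call a point \emph{settled} if all members of $\mathcal A$ agree there. It suffices to find $f_c$ at an unsettled point with one evaluation, since this lowers $\dim\mathcal A$ by one.

Every point of $\X$ lies in the relative interior of a unique face. Choose an unsettled point $x$ whose face $F$ has the least dimension. If $F=\{x\}$, then $f_c(x)=f(x)$ and we are done. Otherwise the relative boundary $\partial F$ is settled, so we can compute
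\[
b=\sup\{\ell(x):\ell\text{ is affine and }\ell\le f_c\text{ on }\partial F\}.
\]
We claim that $f_c(x)=\min\{f(x),b\}$. A supporting affine function at $x$ shows that $f_c(x)\le b$. It remains to prove that $f_c(x)<b$ implies $x\in\C_f$.

In that case, some affine $\ell$ satisfies $f_c-\ell\ge0$ on $\partial F$ and $f_c(x)-\ell(x)<0$. For every small vector $y$ parallel to $F$, the minimum of $f_c-\ell-\langle y,\cdot\rangle$ over $F$ is then attained in the relative interior. Hence the gradient of $f_c|_F$ on the relative interior has an image containing an open set. By Sard's theorem, the Hessian determinant of $f_c|_F$ is not identically zero. Being analytic, it is nonzero on a dense subset of the relative interior. These points are vertices of $f_c$, since any segment of $\X$ centered in $F$ lies in $F$. Prop.~\ref{prop:contact} gives $F\subseteq\C_f$, which proves the claim.

After at most $p$ evaluations we know $f_c$, and Prop.~\ref{prop:contact} supplies a minimizer of $f$. \qed

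\subsection{Proof of Thm.~\ref{thm:iid}}

Every member of $\Theta_c$ is feasible. We begin with the usual constraint sampling argument \citep{defarias}. The sets $\{h_\theta>f\}$ are preimages of homogeneous half-spaces in $\R^{p+1}$, so they have VC dimension at most $p+1$. By the $\eps$-net theorem \citep{blumer}, with probability at least $1-\delta$, every such set that misses the sample has $\rho$-measure at most $\eta$. We work on this event.

Let $\theta$ solve Eqn.~\ref{eq:feas} with $\mu=\E_\rho f_c$, and put $r=\dist(\theta,\Theta_c)$. The identity $|h-f|=f-h+2(h-f)_+$ shows that $L(\theta)-L^*=2\E_\rho(h_\theta-f)_+$. Since $h_\theta-f\le h_\theta-f_c\le Ur$, we obtain
\begin{equation}\label{eq:r}
\gamma_2r^{1/\beta_2}\le2U\eta\,r.
\end{equation}

Let $x$ minimize $h_\theta$, let $x^*$ be the nearest point of $\X_f^*$, and put $D=\|x-x^*\|$. The function $f^*+\gamma_1\dist(\cdot,\X_f^*)^{1/\beta_1}$ is a convex minorant of $f$, and hence of $f_c$. Also $f_c-h_\theta$ is $\Lambda r$-Lipschitz. Therefore
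\begin{equation}\label{eq:D}
\gamma_1D^{1/\beta_1}\le f_c(x)-f_c(x^*)\le(f_c-h_\theta)(x)-(f_c-h_\theta)(x^*)\le\Lambda rD.
\end{equation}
If $\beta_1,\beta_2<1$, solve Eqns.~\ref{eq:r} and~\ref{eq:D} for $r$ and $D$, and use $f(x)-f^*\le D$. If $\beta_2=1$ and $2U\eta<\gamma_2$, then $r=D=0$. If $\beta_1=1$ and $\beta_2<1$, then small $\eta$ forces $\Lambda r<\gamma_1$, and so $D=0$. \qed

\subsection{Proof of Thm.~\ref{thm:lower}a}

We identify $\X$ with $\{x\in\R_+^{n+1}:x_0+\dots+x_n=1\}$ and take interiors in its affine hull. Both parts of the theorem use the following construction.

\begin{lemma}\label{lem:hide}
Let $h$ be convex and piecewise linear, and let $g\ge h$ be Lipschitz. Let $D$ be the set of vertices of $h$ at which $h<g$. For every $\tau>0$, there is a Lipschitz $f$ such that $f_c=h$ and $f=g$ outside the $\tau$-neighborhood of $D$.
\end{lemma}

\begin{proof}
Take $f=\min\{g,\,h+\tau^{-1}\|g-h\|_\infty\dist(\cdot,D)\}$, or $f=g$ if $D$ is empty. Then $f\ge h$, with equality at all vertices of $h$. Every point is a convex combination of vertices on whose convex hull $h$ is affine. Hence every convex minorant of $f$ is at most $h$.
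\end{proof}

We apply this lemma to finite families. We always take $\tau$ so small that each point of $\X$ is within distance $\tau$ of at most one point in the union of the sets $D$. If every fixed point belongs to a random $D$ with probability at most $\xi$, then every fixed point also belongs to its $\tau$-neighborhood with probability at most $\xi$.

{\bf Step 1: a function that vanishes on the boundary.}~For $x\in\R_+^{n+1}$, let
\[
G(x)=\int_0^\infty\prod_{i=0}^n(1-\cos\xi x_i)\,\frac{d\xi}{\xi^2}.
\]
The product expands as $\sum_wa_w\cos(\xi\langle w,x\rangle)$ over $w\in\{-1,0,1\}^{n+1}$, with $\sum_wa_w=0$. Since $\int_0^\infty(1-\cos\xi s)\xi^{-2}d\xi=\pi|s|/2$, we get $G(x)=-\frac\pi2\sum_wa_w|\langle w,x\rangle|$. Thus $G$ is piecewise linear and homogeneous. The integral shows that it is positive if all $x_i>0$, and zero otherwise. Compare $G$ and $\min_ix_i$ at the vertices of a triangulation of $\X$ on whose simplices both are affine. This gives constants $0<c_-\le c_+$ with
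\[
c_-\min_ix_i\le G(x)\le c_+\min_ix_i\qquad(x\in\R_+^{n+1}).
\]

{\bf Step 2: two envelopes.}~Let $k=\lceil n/2\rceil$ and $\kappa=2c_+/c_-$. Partition the coordinates into sets $I$ and $I'$, each of size at least $k$. Let the vector $b$ equal $1$ on $I$ and $\kappa$ on $I'$, and define $b'$ with the roles reversed. Put $\omega(x)=\min_ix_i/b_i$ and $\omega'(x)=\min_ix_i/b'_i$. Separating positive and negative terms, write
\[
G(x/b)-G(x/b')=H(x)-H'(x),\qquad H=\sum_{j\in J}|\ell_j|,\qquad H'=\sum_{j\in J'}|\ell_j|,
\]
where division is coordinatewise, the $\ell_j$ are linear, and $J,J'$ are disjoint index sets. Then $H=H'$ on $\partial\X$. If the minimum defining $\omega(x)$ is attained in $I$, then $\omega'(x)\le\omega(x)/\kappa$, and so
\begin{equation}\label{eq:sign}
H(x)-H'(x)\ge c_-\omega(x)/2.
\end{equation}
The symmetric statement holds for $\omega'$ and $I'$.

In particular, $H-H'$ is not constant, so neither is the difference of the two convex conjugates. These conjugates are Lipschitz, so there is a point where both are differentiable and their gradients differ. Equivalently, there is a linear function $\ell$ such that $H-\ell$ and $H'-\ell$ have unique and distinct minimizers.

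{\bf Step 3: random creases.}~Fix a small $\eps>0$, depending only on $n$. For $j\in J\cup J'$, draw $t_j$ independently and uniformly from a set of $q$ numbers in $(0,\eps)$. Define
\[
h_t=\sum_{j\in J}\big(|\ell_j-t_j\omega|-\eps\omega\big)-\ell,\qquad
h'_t=\sum_{j\in J'}\big(|\ell_j-t_j\omega'|-\eps\omega'\big)-\ell.
\]
Each summand of $h_t$ is the maximum of the convex functions $\pm\ell_j-(\eps\pm t_j)\omega$, and lies between $|\ell_j|-2\eps\omega$ and $|\ell_j|$. The same holds for $h'_t$ with $\omega'$. So both functions are convex, and they agree on $\partial\X$. For small $\eps$ they have no common minimizer, whatever $t$ and $q$ are. We also require $4\eps|J\cup J'|\le c_-$. Let $\Hyp$ be the convex hull of all the $h_t$ and $h'_t$. It needs at most $q|J\cup J'|+3$ basis functions.

Let $x$ be a vertex of $h_t$ with $h_t(x)<h'_t(x)$. Then $x$ is interior. By Eqn.~\ref{eq:sign} and the choice of $\eps$, the minimum defining $\omega(x)$ is attained only in $I'$. Let $V$ be the space of vectors whose coordinates sum to zero and are all equal on $I'$. It has dimension $|I|\ge k$, and $\omega$ is affine near $x$ on $x+V$.

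Call $j\in J$ \emph{active} if $\ell_j(x)=t_j\omega(x)$. If fewer than $k$ indices were active, some nonzero direction in $V$ would preserve all the active equations. Then $h_t$ would be affine near $x$ in that direction, which is impossible at a vertex. For a fixed interior $x$, the indices are active independently, each with probability at most $1/q$. Thus a fixed point is a vertex of $h_t$ with $h_t<h'_t$ with probability at most $2^{|J|}q^{-k}$. The symmetric bound holds for $h'_t$.

{\bf Step 4: conclusion.}~Apply Lem.~\ref{lem:hide} to $h_t$ and to $h'_t$, both with $g=\max\{h_t,h'_t\}$. The resulting objectives $f_t$ and $f'_t$ have no common minimizer. They agree at $T$ points chosen independently of $t$, except with probability $O_n(Tq^{-k})$. When they agree there, a non-adaptive method with the same random seed is correct on at most one of them. A method that solves $\Hyp$ must therefore satisfy $4/3\le1+O_n(Tq^{-k})$. Taking $q=\lfloor(p-3)/|J\cup J'|\rfloor$ completes the proof. \qed

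\subsection{Proof of Thm.~\ref{thm:lower}b}

We now construct many envelopes that can be hidden below one function $g$. The construction samples from a tensor power, an idea used by \citet{alon} for nearly orthogonal vectors, and it uses cubature on random nodes \citep[see][]{hayakawa}. Below, $c_1,c_2,c_3$ are positive absolute constants and $n$ is sufficiently large.

Let $r=\lfloor\sqrt{n/\log n}\rfloor$, let $Q\in[n^5,2n^5]$ be prime, and put $d=r^2Q$. For an integer $s$, let $\mathbb G=(\mathbb Z_Q^d)^s$ and $P=(dQ)^{2s}$. Write $Z(y)$ for the number of zero coordinates of $y\in\mathbb Z_Q^d$. Define $F\ge0$ on $\mathbb G$ by
\[
F(y^1,\dots,y^s)\ \propto\ \prod_{t=1}^s\big(Z(y^t)-r^2\big)^2,
\]
normalized to have mean one. Let $W$ be the span of the constants and the translates of $F$. Constants and translates of a single factor are linear combinations of the $(dQ)^2$ indicators of the events $\{y_j=v,\,y_{j'}=v'\}$. Hence $\dim W\le P$.

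Fix $\eps>0$ with $4\eps<\sqrt{2/\pi}\,(n^{-1/2}-(n+1)^{-1/2})$. Choose numbers $\zeta_1,\dots,\zeta_K$ such that a uniformly random one of them can be coupled to a standard Gaussian with expected distance at most $\eps$. Here $K$ depends only on $n$. Let $\mathcal U=\{1,\dots,K\}\times\{1,\dots,P^3\}$, and call the first component of $u\in\mathcal U$ its \emph{level}. A \emph{cell} is a tuple $w=(w_0,\dots,w_n)\in\mathcal U^{n+1}$. Its \emph{incidence vector} is the $0/1$ vector, indexed by pairs $(i,u)$, with ones at the pairs $(i,w_i)$.

\begin{lemma}\label{lem:array}
For all sufficiently large $s$, there are shifts $v_i(u)\in\mathbb G$ and weights $\lambda_i(u)\ge0$ with the following properties, where $v(w)=\sum_iv_i(w_i)$.

(i) For every $i$, every level $l$ and every $a\in\mathbb G$, we have $\sum_{u\text{ of level }l}\lambda_i(u)F(a+v_i(u))=1/K$.

(ii) Take any $n$ cells with linearly independent incidence vectors. For uniform $a\in\mathbb G$, the probability that $F(a+v(w))>0$ for all these cells is at most $P^{-c_1\sqrt{n/\log n}}$.
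\end{lemma}

\begin{proof}
Draw all shifts independently and uniformly. We show that each property can be met with probability tending to one as $s\to\infty$.

\emph{Property (i).} Let $\Psi$ be the vector formed by an orthonormal basis of the mean-zero functions in $W$. By translation invariance, $\|\Psi(y)\|^2$ is constant, and so it is at most $P$. Let $\wh\E$ denote the average over the $P^3$ shifts with given $i$ and $l$. Then
\[
\E\|\wh\E\Psi\|^2\le P^{-2},\qquad \E\|\wh\E\Psi\Psi^{\mathsf T}-\mathrm{Id}\|_{\rm F}^2\le P^{-1}.
\]
By Markov's inequality, with probability at least $1-8/P$, both $\sqrt P\|\wh\E\Psi\|$ and $\|\wh\E\Psi\Psi^{\mathsf T}-\mathrm{Id}\|_{\rm F}$ are below $1/2$. On this event, zero lies in the convex hull of the sampled vectors. Otherwise some unit vector $e$ would have $\langle e,\Psi\rangle>0$ on the whole sample, giving
\[
\tfrac12<\wh\E\langle e,\Psi\rangle^2\le\sqrt P\,\wh\E\langle e,\Psi\rangle<\tfrac12.
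\]
A convex combination that represents zero integrates every function in $W$ exactly. Divide its weights by $K$, and take a union bound over the $(n+1)K$ pairs $(i,l)$.

\emph{Property (ii).} The $n$ incidence vectors have a nonzero $n\times n$ minor of absolute value at most $n^n$. If their rank modulo $Q$ is $\varrho$, then $Q^{n-\varrho}$ divides this minor, so $\varrho\ge4n/5$. It therefore suffices to treat $k=\lceil n/2\rceil$ cells whose incidence vectors are independent modulo $Q$. Their shifts $v(w)$ are independent and uniform in $\mathbb G$.

In each of the $s$ blocks, call a coordinate \emph{shared} if two of the $k$ shifts agree there. Call a block \emph{good} if it has at most $n^3$ shared coordinates. The number of shared coordinates is binomial with mean at most $dk^2/Q\le n^3/\log n$. By the Chernoff bound, a block fails to be good with probability at most $e^{-n^3}$. The blocks are independent, so fewer than $s/2$ are good with probability at most $2^se^{-n^3s/2}$. There are at most
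\[
(KP^3)^{(n+1)k}=K^{(n+1)k}e^{O(sn^2\log n)}
\]
choices of $k$ cells. With probability tending to one, every choice that is independent modulo $Q$ therefore has at least $s/2$ good blocks.

Now fix the shifts and a good block, and draw the part of $a$ in this block uniformly. We bound the probability $\xi$ that none of the $k$ shifted vectors has exactly $r^2$ zeros in the block. A shared coordinate produces a zero in some shifted vector with probability at most $k/Q$. At least $r$ shared coordinates do so with probability at most $(n^3k/Q)^r\le n^{-r}$. Otherwise, condition on the shared coordinates. Each vector then needs a specified number in $[r^2-r,r^2]$ of further zeros to reach $r^2$.

Let $d'\in[d-n^3,d]$ be the number of unshared coordinates. The numbers of zeros that they contribute are distributed as the loads of $k$ fixed bins when $d'$ balls are thrown into $Q$ bins. The $Q$ loads have the law of independent Poisson variables with mean $d'/Q\in[r^2-1,r^2]$, conditioned on their sum being $d'$. By Stirling's formula, this condition has probability at least $1/(e\sqrt d)$, and each Poisson variable takes each integer value in $[r^2-r,r^2]$ with probability at least $c_2/r$. Hence
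\[
\xi\le n^{-r}+e\sqrt d\,(1-c_2/r)^k\le e^{-c_3\sqrt{n\log n}}.
\]
The blocks of $a$ are independent, so the probability in (ii) is at most $e^{-c_3s\sqrt{n\log n}/2}$. Since $\log P=O(s\log n)$, this proves (ii).
\end{proof}

{\bf The envelopes.}~For $u$ of level $l$, choose $\alpha_i(u)$ within $\eps$ of $\zeta_l$. Put $\ell_w(x)=\sum_i\alpha_i(w_i)x_i$. For $a\in\mathbb G$, define
\[
h_a(x)=\sum_w\pi_a(w)\,|\ell_w(x)|,\qquad \pi_a(w)=F(a+v(w))\prod_i\lambda_i(w_i).
\]
These functions are convex and piecewise linear. They depend linearly on $F(a+\cdot)\in W$, so their convex hull $\Hyp$ needs at most $P$ basis functions.

On the facet $x_i=0$, the form $\ell_w$ does not depend on $w_i$. Summing over $w_i$ with Lem.~\ref{lem:array}(i) removes the dependence on $a$. Thus all the $h_a$ agree on $\partial\X$.

The same property shows that $\pi_a$ is a probability distribution under which the $n+1$ levels are independent and uniform. The Gaussian coupling then gives $|h_a(x)-\sqrt{2/\pi}\,\|x\||\le2\eps$ on $\X$. The center of $\X$ has norm $(n+1)^{-1/2}$, while boundary points have norm at least $n^{-1/2}$. By the choice of $\eps$, no boundary point minimizes $h_a$.

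{\bf Their vertices.}~For almost every choice of $\alpha$, at most $2^n$ of the forms $\ell_w$ vanish at any one interior point. To see this, suppose that the forms of $n+1$ cells with independent incidence vectors vanish at an interior $x$. Then $(\alpha_i(u)x_i)_{i,u}$ lies in a subspace of codimension $n+1$ that is determined by the cells. Since $x$ ranges over a set of dimension $n$, such $\alpha$ lie in a smooth image of a manifold of lower dimension, which is a null set. Fix $\alpha$ outside these finitely many null sets. The incidence vectors of the cells that vanish at $x$ then span a space of dimension at most $n$. Such a space contains at most $2^n$ vectors with $0/1$ entries.

If an interior point $x$ is a vertex of $h_a$, then $n$ linearly independent forms of positive weight vanish at $x$. Otherwise $h_a$ would be affine near $x$ in some direction parallel to $\X$. The incidence vectors of these forms are also independent, since $\ell_w$ is a linear image of the incidence vector of $w$. By Lem.~\ref{lem:array}(ii) and a union bound,
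\begin{equation}\label{eq:rare}
\mathbb P_a(x\text{ is a vertex of }h_a)\le2^{n^2}P^{-c_1\sqrt{n/\log n}}\qquad\text{for every interior }x.
\end{equation}

{\bf Conclusion.}~Let $g(x)=\max_ah_a(x)+\min_ix_i$. For every $a$, we have $g=h_a$ on $\partial\X$ and $g>\min h_a$ on all of $\X$. Apply Lem.~\ref{lem:hide} to each $h_a$ with this $g$, and call the result $f_a$. Its set $D_a$ consists of the interior vertices of $h_a$.

Run an adaptive method on $g$, stopping it after $T$ evaluations. Its evaluation points and its output are independent of a uniformly drawn $a$. Unless one of these $T+1$ points is within $\tau$ of $D_a$, the run on $f_a$ is identical and returns a point where $f_a=g>\min f_a$. By Eqn.~\ref{eq:rare}, a method that solves $\Hyp$ must satisfy
\[
2/3\le(T+1)\,2^{n^2}P^{-c_1\sqrt{n/\log n}}.
\]
Given $p$, take the largest $s$ with $P\le p$, so that $P\ge p/(dQ)^2$. For $p$ sufficiently large in terms of $n$, this gives $T\ge p^{(c_1/2)\sqrt{n/\log n}}$. \qed

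\end{document}
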